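\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}

\title{\LARGE \bf On the Number of Nested Prolongations Needed to Linearize Flat Discrete-Time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In this contribution, we study how often static feedback and prolongation must be alternated to linearize a flat discrete-time system near an equilibrium. The recent linearization of forward-flat systems with $m$ inputs by Schrotshamer, Kolar and Sch\"oberl uses a generalized input transformation, which amounts to as many as $m-1$ nested prolongations. We show that this cannot be improved. For every $m\geq2$, we construct a quadratic forward-flat system that needs $m-1$ prolongations, even if each of them attaches shift chains of any lengths to any inputs, the linearizing output is arbitrary, and prelongations are not counted. For forward-flat systems with $n$ states and $m$ independent inputs that meet the usual constant rank assumptions, the worst case is exactly the largest $r\leq m-1$ with $r(r+1)/2\leq n-m$. The same formula holds for prelongations of backward-flat systems, and some flat systems need $m-1$ extensions of each kind. Finally, we illustrate the obstruction by an example with three inputs.
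\end{abstract}

\section{Introduction}
Since the work of Fliess, L\'evine, Martin and Rouchon \cite{FLMR}, flatness has been closely tied to linearization by dynamic feedback. Much attention has been paid to the simplest such feedback, the prolongation of inputs. For continuous-time systems, prolongations of the given inputs are treated in \cite{ST,Levine}, and prolongations of transformed inputs of two-input systems in \cite{GKS,NRL}. For more inputs, \cite{HGS} gives conditions under which a given flat output becomes a linearizing output after one static input transformation and a prolongation of minimal dimension.

For discrete-time systems, a flat output may involve both forward- and backward-shifts \cite{DKS}. The subclasses of forward-flat and backward-flat systems can be recognized by the tests of \cite{KDS} and \cite{SKS-test}. Accordingly, there are two simple types of dynamic extension. A prolongation attaches shift chains to the inputs, and a prelongation stores past values of functions of the system variables.

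Schrotshamer, Kolar and Sch\"oberl showed in \cite{SKS-two} that a two-input forward-flat system becomes static feedback linearizable after one static input transformation and one prolongation. A two-input backward-flat system needs only one prelongation. In \cite{SKS}, they extended these results to $m$ inputs, building on \cite{KDGS}. There, however, the input transformation is no longer static: it is constructed in up to $m$ steps, and each step uses shifts of the inputs introduced before. In effect, up to $m-1$ prolongations are nested, and the same happens with the prelongations. This leaves open whether another flat output, longer chains, or a mixture of both types of extension could restore the simplicity of the two-input case. To the best of our knowledge, no forward-flat system has been shown to need more than one prolongation in this sense.

In this contribution, we prove that the nesting is unavoidable. We allow arbitrary finite sequences of static transformations, prolongations and prelongations, all smooth, time-invariant and local at an equilibrium, and count only the prolongations. For every $m\geq2$, an explicit quadratic system needs $m-1$ of them (Theorem~\ref{thm:quad}). Under the constant rank assumptions implicit in \cite{SKS}, the worst case for $n$ states and $m$ independent inputs is exactly
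\begin{equation}\label{eq:rho}
\rho(n,m)=\min\Big\{m-1,\Big\lfloor\tfrac{\sqrt{8(n-m)+1}-1}{2}\Big\rfloor\Big\}
\end{equation}
(Theorem~\ref{thm:exact}). The upper bound is an easy consequence of \cite{KDGS,SKS}. The new part is the lower bound, which has to cover all linearizing outputs and extensions of unbounded dimension.

Our proofs use one-forms over a difference field as in \cite{Grizzle,AKM}. The proof of Theorem~\ref{thm:exact} borrows two further ideas. Excluding superpositions by transcendence arguments goes back to Ostrowski's work on Hilbert's thirteenth problem \cite{Ostrowski}, and derivations that obey the chain rule only for selected functions are used by Wilkie \cite{Wilkie}. We prove the versions that we need.

The remaining sections are arranged as follows. Section~\ref{sec:two} recalls flatness and defines the depth of a linearization. Section~\ref{sec:three} contains the upper bound, the two lower bounds, and their consequences for backward-flat and general flat systems. Section~\ref{sec:four} treats a small example.

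\paragraph*{Notation}
We write $\delta$ for the shift operator, $w_{[\alpha]}=\delta^\alpha w$ for $\alpha\in\mathbb Z$, and $w^+=w_{[1]}$. The tuple $w_{[\alpha,\beta]}=(w_{[\alpha]},\ldots,w_{[\beta]})$ is empty for $\alpha>\beta$. Multi-indices act componentwise, and $\#D$ is the sum of the entries of $D$. For a tuple $w$ of functions and a space $P$ of one-forms, $\dd w\subset P$ means that $P$ contains the differentials of all components.

\section{Flatness and dynamic extensions}\label{sec:two}
We consider smooth systems
\begin{equation}\label{eq:sys}
x^+=f(x,u),\qquad \dim(x)=n,\quad\dim(u)=m,
\end{equation}
near the equilibrium $(0,0)$, with $\rank(\partial_{(x,u)}f)=n$ and $\rank(\partial_uf)=m$. All transformations are local, smooth and time-invariant, and preserve the origin. By the first rank condition, we can choose $\zeta=g(x,u)$ such that $(f,g)$ is a local diffeomorphism. Let $x=\psi_x(x^+,\zeta)$, $u=\psi_u(x^+,\zeta)$ be its inverse.

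The system is \emph{flat} if there are $m$ functions $y$ of finitely many of the variables $\ldots,\zeta_{[-1]},x,u,u_{[1]},\ldots$ such that
\[
x=F_x(y_{[-R_1,R_2-1]}),\qquad u=F_u(y_{[-R_1,R_2]}).
\]
It is \emph{forward-flat} if this is possible with $R_1=0$ and without backward-shifts of $\zeta$ in $y$. It is \emph{backward-flat} if this is possible with $R_2=0$ and without forward-shifts of $u$ in $y$. The shifts of a flat output $y$ have linearly independent differentials \cite{DKS}.

\begin{defn}\label{def:ops}
We admit the following operations on \eqref{eq:sys}, where $D=(d_1,\ldots,d_m)\geq0$ is arbitrary.
\begin{itemize}
\item A \emph{static transformation} is a change of coordinates $\bar x=\Phi_x(x)$, $\bar u=\Phi_u(x,u)$.
\item A \emph{prolongation} yields the system with the state $(x,u_{[0,D-1]})$ and the input $u_{[D]}$.
\item A \emph{prelongation} yields, for any choice of $g$, the system with the state $(\zeta_{[-D,-1]},x)$ and the input $u$.
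\end{itemize}
A \emph{linearizing sequence} is a finite sequence of such operations that ends in a Brunovsky normal form. The \emph{forward depth} $\nu_+$ of \eqref{eq:sys} is the least number of prolongations in a linearizing sequence. The \emph{backward depth} $\nu_-$ is the least number of prelongations.
\end{defn}

Thus a single prolongation may add any number of states, and the linearizing output is not prescribed.

The two depths are exchanged by time reversal. The \emph{associated system} of \cite{SKS-test} is $\hat x^+=\psi_x(\hat x,\hat u)$, with trajectories $\hat x(k)=x(1-k)$, $\hat u(k)=\zeta(-k)$. It meets both rank conditions, and it is forward-flat if and only if \eqref{eq:sys} is backward-flat \cite[Cor.~9]{SKS-test}. A static transformation of \eqref{eq:sys}, or another choice of $g$, changes it only by a static transformation. Time reversal turns the states $\zeta_{[-D,-1]}$ into $\hat u_{[0,D-1]}$, so it exchanges prelongations and prolongations. It also preserves Brunovsky normal forms. Hence $\nu_-$ equals the forward depth of the associated system.

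\section{Depth of the exact linearization}\label{sec:three}

\subsection{An Upper Bound and a Class of Test Systems}
Every forward-flat system has a flat output $y=\varphi(x)$ \cite[Thm.~12]{KSD}. We recall the procedure of \cite{KDGS,SKS} for such an output. In step $i$, each component of $y$ that has not yet been selected is shifted until it depends on the inputs that have not yet been replaced. Let $m_i$ be the rank of the Jacobian of these shifts with respect to those inputs. Then $m_i$ independent shifts $\bar u_i=y_{i,[\kappa_i]}$ are selected and replace $m_i$ inputs.

The procedure ends after $s\leq m$ steps, and $\#\kappa=n$ holds for $\kappa=(\kappa_1,\ldots,\kappa_s)$ \cite[Thm.~4.5]{KDGS}. The functions $y_{i,[0,\kappa_i-1]}$ depend only on $x$ and shifts of $\bar u_1,\ldots,\bar u_{i-1}$. The function $\bar u_i$ depends in addition on the inputs that remain before step $i$.

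We call a forward-flat system \emph{regular} if, for some flat output $\varphi(x)$, the procedure can be carried out with ranks $m_i$ that are constant near the origin. This is the setting of \cite{SKS}. A backward-flat system is called regular if its associated system is.

\begin{prop}\label{prop:upper}
A regular forward-flat system has a linearizing sequence with at most $\rho(n,m)$ prolongations and no prelongation, whose linearizing output is $\varphi(x)$.
\end{prop}
\begin{proof}
Let $d$ exceed the orders of all shifts of the new inputs that occur in the functions just described. For $i=1,\ldots,s-1$, introduce $\bar u_i$ as an input and then prolong its components by chains of length $d$. Finally, introduce $\bar u_s$. Each input transformation is static, because the required shifts are already states.

The resulting system has $n+d(m-m_s)$ states. The shifts $y_{[0,\kappa-1]}$ and $\bar u_{i,[0,d-1]}$, $i<s$, of the flat output are independent functions of its state. Since $\#\kappa=n$, they are state coordinates, and they yield a Brunovsky normal form.

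We have used $s-1\leq m-1$ prolongations. In every step, each remaining component of $y$ is shifted at least once more. In the first step, this is because $y=\varphi(x)$, and later it follows from the maximality of the preceding selection. Thus all entries of $\kappa_i$ are at least $i$, and
\[
n=\#\kappa\geq\textstyle\sum_{i=1}^s i\,m_i\geq m+s(s-1)/2 .
\]
This gives $s-1\leq\rho(n,m)$.
\end{proof}

Our lower bounds use systems of the form
\begin{equation}\label{eq:class}
y^{1,+}=u^1,\qquad y^{l,+}=u^l_{[-N_l]}+h_l,\quad l=2,\ldots,m,
\end{equation}
with $0=N_1<\cdots<N_m$. The state consists of $y_{[-T,0]}$, for some $T\geq0$, and all $u^l_{[-N_l,-1]}$. Each $h_l$ is an analytic function without constant and linear terms of
\[
y_{[-T,0]},\qquad y^{1,+},\ldots,y^{l-1,+},\qquad u^k_{[-N_k,-N_l]},\ k\geq l.
\]
Successive substitution puts \eqref{eq:class} into the form \eqref{eq:sys}. Its linear part is a Brunovsky normal form, so both rank conditions hold.

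\begin{lem}\label{lem:class}
The system \eqref{eq:class} is forward-flat with the flat output $y_{[-T]}$. It is regular if there is an $\alpha\leq1$ such that, for all $i<k$, we have $N_k-N_i\geq2-\alpha$, and $y^i_{[\alpha]}$ is the highest shift of $y^i$ in $h_k$ and occurs in its quadratic part.
\end{lem}
\begin{proof}
Solving the equations for $u^l_{[-N_l]}$ in the order $l=m,\ldots,1$ expresses all states and inputs by forward-shifts of $y_{[-T]}$.

For regularity, assume that the first $i-1$ steps have selected $y^1,\ldots,y^{i-1}$ and replaced $u^1,\ldots,u^{i-1}$. The first shift of $y^i$ that depends on the remaining inputs is $y^i_{[N_i+1]}$, and its linear part is $u^i$. For $k>i$ and $\tau\leq N_{i+1}$, the function $y^k_{[\tau]}$ depends on the remaining inputs only through shifts of $y^i$ of order at most $\tau-1+\alpha$. Hence it is independent of them for $\tau<N_i+2-\alpha$. For $\tau=N_i+2-\alpha$, it depends on them only through $y^i_{[N_i+1]}$, and its quadratic part does contain $u^i$. The rank in step $i$ is therefore identically one, and we can select $y^i$.
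\end{proof}

\subsection{The Filtrations of a Linearizing Sequence}
Fix a linearizing sequence with $r$ prolongations, and let $z=(z^1,\ldots,z^m)$ be the linearizing output of the final Brunovsky normal form. Let $\cA$ be the ring of real formal power series, each in finitely many of the variables $z^j_{[\tau]}$, $\tau\in\mathbb Z$. Let $\cK$ be its field of fractions. Spans and dimensions of one-forms are taken over $\cK$, and $\delta$ acts bijectively on functions and forms.

The state $x$ and the input $u$ of any system in the sequence are functions of shifts of $z$. We identify them with their Taylor series in $\cA$. Then $\delta x=f(x,u)$, and
\begin{equation}\label{eq:indep}
\dd x,\dd u,\dd u_{[1]},\ldots\ \text{are linearly independent.}
\end{equation}
Indeed, this holds for the last system, and each operation passes it on to the preceding one.

For $t\in\mathbb Z$, let $\cA^t$ be the ring of all power series in one of the tuples
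\begin{equation}\label{eq:gen}
(x_{[\tau]},u_{[\tau,t-1]}),\qquad \tau\leq t .
\end{equation}
It consists of the functions that are determined before the input at time $t$ is chosen. Static transformations do not change $\cA^t$. Neither do prelongations, since the added states are backward-shifts of $g(x,u)$. We can therefore write $\cA_i^t$ for this ring after $i$ prolongations, $0\leq i\leq r$, and define
\[
\cP_i^t=\spn\dd\cA_i^t,\qquad
\cF^t=\spn\{\dd z_{[\tau]}:\tau\geq t\}.
\]
We have $\cP_i^t\subset\cP_i^{t+1}=\delta\cP_i^t$ and $\cF^t\supset\cF^{t+1}=\delta\cF^t$. The space $\cP_r^t$ is spanned by the $\dd z^j_{[\tau]}$ with $\tau<t+n_j$, where $n_j$ are the final chain lengths. Moreover, $\cP_{i-1}^t\subset\cP_i^t\subset\cP_{i-1}^{t+d}$ for some $d$. Thus every one-form $\omega\neq0$ has finite orders
\[
\ord_i\omega=\min\{t:\omega\in\cP_i^t\},
\]
and a forward-shift raises them by one. For a tuple $w$ of functions, $\ord_iw$ is the largest order of the differentials of its components. For the original system, \eqref{eq:indep} gives $\ord_0x\leq0$ and $\ord_0u^j=1$.

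We call a space of one-forms \emph{integrable} if it is spanned by differentials of elements of $\cA$. Clearly, $\cP_r^a\cap\cF^b$ is integrable. The next lemma is the property of a single prolongation on which both lower bounds rest.

\begin{lem}\label{lem:cap}
For $1\leq i\leq r$ and all $a,b\in\mathbb Z$,
\[
\cP_{i-1}^a\cap\cP_i^b=\spn\dd(\cA_{i-1}^a\cap\cA_i^b).
\]
\end{lem}
\begin{proof}
Let $u$ be the input to which the $i$th prolongation is applied, and let $c=\min\{a,b\}$. Then
\begin{align*}
\cP_{i-1}^a&=\cP_{i-1}^c+\spn\{\dd u^j_{[\tau]}:c\leq\tau<a\},\\
\cP_i^b&=\cP_{i-1}^c+\spn\{\dd u^j_{[\tau]}:c\leq\tau<b+d_j\}.
\end{align*}
By \eqref{eq:indep}, the $\dd u^j_{[\tau]}$ with $\tau\geq c$ are independent modulo $\cP_{i-1}^c$. Hence the intersection is spanned by $\dd\cA_{i-1}^c$ and the $\dd u^j_{[\tau]}$ that occur in both lines.
\end{proof}

In both lower bounds, we attach a one-form $\omega_l$ to each nonlinear equation of \eqref{eq:class}. We show that one of $\ord_1,\ldots,\ord_r$ must satisfy certain inequalities for $\omega_l$, and that none of them can do so for two different $l$.

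\subsection{Quadratic Forward-Flat Systems of Maximal Depth}
Let $m\geq2$ and
\[
q=2m^2,\qquad N_l=3q(l-1),\qquad T=3qm.
\]
For a tuple $w$ with components $w^k$, put $\ell_j(w)=\sum_kj^{k-1}w^k$. With the tuples
\[
v_l=(y^1,\ldots,y^{l-1}),\qquad w_l=(y,u^{l+1},\ldots,u^m),
\]
we define the linear functions of the state
\[
a_{l,j}=\ell_j(w_l)_{[-N_l-j]},\qquad b_{l,j}=\ell_j(v_l)_{[-j]}
\]
and the system
\begin{equation}\label{eq:quad}
\begin{aligned}
y^{1,+}&=u^1,\\
y^{l,+}&=u^l_{[-N_l]}+\textstyle\sum_{j=1}^qa_{l,j}\,b_{l,j},\quad l=2,\ldots,m.
\end{aligned}
\end{equation}
It has the form \eqref{eq:class} with $n=9m^4-3m^3+m$. Its right-hand side is quadratic with integer coefficients. We need two lemmas from linear algebra.

\begin{lem}\label{lem:iso}
Let $\dd\omega=\sum_{j=1}^k\dd b_j\wedge\dd a_j$, where the $\dd a_j,\dd b_j$ span a space $S$ of dimension $2k$. If an integrable space $I$ contains $\omega$, then $\dim(I\cap S)\geq k$.
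\end{lem}
\begin{proof}
Write $\omega=\sum c_i\dd g_i$ with $\dd g_i\in I$. Then $\dd\omega=\sum\dd c_i\wedge\dd g_i$ vanishes on any two linear functionals that annihilate $I$. Every functional on $S$ that annihilates $I\cap S$ extends to one that annihilates $I$. Thus the annihilator of $I\cap S$ in $S^*$ is isotropic for the nondegenerate form $\dd\omega$, and its dimension is at most $k$.
\end{proof}

\begin{lem}\label{lem:vdm}
Let $w$ have at most $2m$ components, $\dd w\neq0$, and $V=\spn\{\dd\ell_j(w)_{[-j]}:1\leq j\leq q\}$.
\begin{itemize}
\item[(i)] If $\dim(V\cap\cP_i^t)\geq2m$, then $\ord_iw\leq t+q$.
\item[(ii)] If $\dim(V\cap\cF^t)\geq2m$, then $\dd w_{[-1]}\subset\cF^t$.
\end{itemize}
\end{lem}
\begin{proof}
(i): By Gaussian elimination, $V\cap\cP_i^t$ contains $2m$ forms $\sum_jc_j\dd\ell_j(w)_{[-j]}$ whose first nonzero coefficients have distinct indices $j$. By the Vandermonde determinant, the corresponding $\ell_j(w)$ span all components of $w$. So one of them has the order $\ord_iw$. In the form belonging to this $j$, the first term has the order $\ord_iw-j$, and all other terms have smaller orders. Hence $\ord_iw-j\leq t$.

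(ii): Let $c$ be maximal with $\dd w\subset\cF^c$, and use the last nonzero coefficients instead. One of their indices $j$ satisfies $\dd\ell_j(w)\notin\cF^{c+1}$. In the corresponding form, all terms except the last lie in $\cF^{c-j+1}$, so the form itself does not. Hence $t\leq c-j\leq c-1$.
\end{proof}

With these lemmas, we can prove the first main result.

\begin{thm}\label{thm:quad}
For every $m\geq2$, the quadratic system \eqref{eq:quad} with $m$ inputs is forward-flat and regular, and its forward depth is $\nu_+=m-1$.
\end{thm}
\begin{proof}
Lemma~\ref{lem:class} applies with $\alpha=-1$, and Proposition~\ref{prop:upper} gives $\nu_+\leq m-1$. Suppose that a linearizing sequence has $r\leq m-2$ prolongations. Differentiating \eqref{eq:quad} gives two expressions for the same one-form,
\begin{equation}\label{eq:omegaq}
\begin{aligned}
\omega_l&=\dd u^l_{[-N_l]}+\textstyle\sum_jb_{l,j}\,\dd a_{l,j}\\
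&=\dd y^{l,+}-\textstyle\sum_ja_{l,j}\,\dd b_{l,j}.
\end{aligned}
\end{equation}
We claim that for each $l\in\{2,\ldots,m\}$ there is an $i\in\{1,\ldots,r\}$ with
\begin{equation}\label{eq:serveq}
\begin{aligned}
\ord_iw_l&\leq\ord_i\omega_l+N_l+q,\\
\ord_iv_l&\leq\ord_i\omega_l+q.
\end{aligned}
\end{equation}

Fix $l$, and let $A$ and $B$ be the spans of the $\dd a_{l,j}$ and of the $\dd b_{l,j}$. These $2q$ forms involve disjoint sets of state variables, so $S=A\oplus B$ has dimension $2q$. Let $c$ be maximal with $\dd y_{[-q]}\subset\cF^c$, and put
\begin{gather*}
L_0=\cP_0^{1-N_l},\qquad L_{r+1}=\cF^c,\\
L_i=\cP_i^{\ord_i\omega_l},\quad1\leq i\leq r.
\end{gather*}
By \eqref{eq:omegaq}, all these spaces contain $\omega_l$. Consecutive ones have an integrable intersection by Lemma~\ref{lem:cap} and the observation preceding it. For $C_i=L_i\cap S$, Lemma~\ref{lem:iso} yields
\begin{equation}\label{eq:overlap}
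\dim(C_i\cap C_{i+1})\geq q,\qquad0\leq i\leq r.
\end{equation}

At the two ends of this chain we have $A\subset C_0$ and
\begin{equation}\label{eq:ends}
\dim(B\cap C_0)<2m,\qquad\dim(A\cap C_{r+1})<2m.
\end{equation}
If the first inequality failed, Lemma~\ref{lem:vdm}(i) would give $\ord_0v_l\leq1-N_l+q<0$, whereas $y^1=u^1_{[-1]}$ has order zero. If the second failed, Lemma~\ref{lem:vdm}(ii) for $w=w_{l,[-N_l]}$ would give $\dd y_{[-N_l-1]}\subset\cF^c$, contradicting the maximality of $c$.

Suppose that $\dim C_i<q+2m$ for all $i\leq r$. By \eqref{eq:overlap}, $C_i\cap C_{i+1}$ then has codimension less than $2m$ in $C_i$. So $\dim(A\cap C_i)$ decreases by less than $2m$ in each step, and
\[
\dim(A\cap C_{r+1})\geq q-2m(r+1)\geq2m,
\]
contrary to \eqref{eq:ends}. Hence $\dim C_i\geq q+2m$ for some $i\leq r$. This $C_i$ meets both $A$ and $B$ in dimension at least $2m$. Thus $i\neq0$ by \eqref{eq:ends}, and Lemma~\ref{lem:vdm}(i) gives \eqref{eq:serveq}.

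Since $r\leq m-2$, two indices $l<k$ share the same $i$. The tuple $v_k$ contains $v_l$ and $y^l$, and the tuple $w_l$ contains $w_k$ and $u^k$. The second and the first line of \eqref{eq:omegaq} therefore give
\[
\ord_i\omega_l\leq\ord_iv_k+1,\qquad\ord_i\omega_k\leq\ord_iw_l-N_k.
\]
Together with \eqref{eq:serveq} for $l$ and for $k$, we obtain
\begin{align*}
\ord_iw_l&\leq\ord_iv_k+N_l+q+1\\
&\leq\ord_iw_l-N_k+N_l+2q+1.
\end{align*}
This is impossible, because $N_k-N_l\geq3q>2q+1$.
\end{proof}

\begin{rem}
In particular, for every $m\geq3$, the generalized input transformation in \cite[Thm.~1]{SKS} cannot be replaced by a static one, whatever flat output and chain lengths are used.
\end{rem}

\subsection{The Worst Case for Given Numbers of States and Inputs}
The system \eqref{eq:quad} has about $9m^4$ states, while Proposition~\ref{prop:upper} allows the depth $m-1$ as soon as $n\geq m(m+1)/2$. To close this gap, we replace the long sums in \eqref{eq:quad} by one transcendental function
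\begin{equation}\label{eq:h}
h(w)=\sum_{\#\beta\geq2}\frac{c_\beta}{\beta!}\,w^\beta,
\end{equation}
whose coefficients $c_\beta\in(0,1)$ are algebraically independent over $\mathbb Q$. This function is entire. By the Lindemann--Weierstrass theorem, one can take the numbers $\exp(-\sqrt p)$, with $p$ running through the primes.

Fix a tuple $\pi$ in $\cA$ without constant terms and with $\dd\pi\neq0$. We call a finite, possibly empty, tuple $p$ in $\cA$ without constant terms \emph{incomplete} if $\dd\pi\not\subset\spn\dd p$.

\begin{lem}\label{lem:super}
Let $p_1,\ldots,p_k$ be incomplete tuples and $c_1,\ldots,c_k\in\cK$, $k\geq1$. Then there are a real linear combination $\phi$ of the components of $\pi$ and an integer $e\geq2$ such that $\phi^e$ is not of the form $\sum_ic_iG_i(p_i)$ with real formal power series $G_i$.
\end{lem}
\begin{proof}
The data involve finitely many variables $\xi^1,\ldots,\xi^M$. We work over the field of fractions $K$ of $\mathbb R[[\xi]]$. Choose vector fields $X_i$ with $X_ip_i=0$ and $X_i\pi\neq0$. A generic $\phi$ satisfies $X_i\phi\neq0$ for all $i$, and we normalize to $X_i\phi=1$.

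After renumbering, $\dd\phi,\dd\xi^2,\ldots,\dd\xi^M$ is a basis. The dual vector fields $Y,Y_2,\ldots,Y_M$ commute. Let $\cD$ be the ring of differential operators generated by $K$ and $Y_2,\ldots,Y_M$. It is left Noetherian by the Hilbert basis theorem for skew polynomial rings \cite[Ch.~1]{MR}. We have $Y-X_i\in\cD$, and $[Y,Q]\in\cD$ for all $Q\in\cD$. If $X_ig=0$, then
\[
YQg=\big([Y,Q]+Q(Y-X_i)\big)g .
\]
By induction, there are thus vectors $Q_j=(Q_{j,1},\ldots,Q_{j,k})\in\cD^k$, $j\geq0$, such that
\[
Y^j\textstyle\sum_ic_ig_i=\sum_iQ_{j,i}\,g_i\quad\text{whenever all }X_ig_i=0.
\]
Since $\cD^k$ is a Noetherian module, $Q_J=\sum_{j<J}B_jQ_j$ for some $J$ and some $B_j\in\cD$. Hence the operator $E=Y^J-\sum_{j<J}B_jY^j$ annihilates every sum $\sum_ic_iG_i(p_i)$.

On the other hand, with $(e)_j=e(e-1)\cdots(e-j+1)$,
\[
\phi^{-e}E\phi^e=(e)_J\,\phi^{-J}-\textstyle\sum_{j<J}B_j(1)\,(e)_j\,\phi^{-j}.
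\]
This is a nonzero polynomial in $e$ over $K$, so it is nonzero for some integer $e\geq2$.
\end{proof}

The next lemma provides a derivation that obeys the chain rule for all incomplete tuples but violates it for $h(\pi)$.

\begin{lem}\label{lem:der}
There is a derivation $\vartheta:\cA\to\cK$ with the following properties:
\begin{itemize}
\item[(i)] $\vartheta z^j_{[\tau]}=0$ for all $j$ and $\tau$;
\item[(ii)] $\vartheta(G(p))=\sum_j(\partial_jG)(p)\,\vartheta p^j$ for every incomplete tuple $p$ and every real formal power series $G$;
\item[(iii)] $\vartheta(h(\pi))=1+\sum_j(\partial_jh)(\pi)\,\vartheta\pi^j$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\Delta$ be the set of derivations of the field $\mathbb R$. For $\epsilon\in\Delta$ and a power series $G$, let $G^\epsilon$ be obtained by applying $\epsilon$ to each coefficient. Every coefficient of $G(p)$ is an integer polynomial in the coefficients of $G$ and $p$, and the Leibniz rule gives
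\begin{equation}\label{eq:chain}
(G(p))^\epsilon=G^\epsilon(p)+\textstyle\sum_j(\partial_jG)(p)\,(p^j)^\epsilon .
\end{equation}
Let $W$ be the $\cK$-vector space of all maps $\Delta\to\cK$. Let $W_0$ be spanned by the maps $\epsilon\mapsto G^\epsilon(p)$, with $G$ arbitrary and $p$ incomplete.

The map $\epsilon\mapsto h^\epsilon(\pi)$ does not lie in $W_0$. Otherwise, we would have $h^\epsilon(\pi)=\sum_ic_iG_i^\epsilon(p_i)$ for all $\epsilon$, with fixed $c_i$ and $p_i$. But a derivation of $\mathbb R$ can be prescribed freely on an algebraically independent set. So $h^\epsilon$ can be any polynomial without constant and linear terms, which contradicts Lemma~\ref{lem:super}.

Choose a $\cK$-linear map $\theta:W\to\cK$ that vanishes on $W_0$ and takes the value one on $\epsilon\mapsto h^\epsilon(\pi)$. Then $\vartheta g=\theta(\epsilon\mapsto g^\epsilon)$ defines a derivation. It satisfies (i) because $\epsilon(1)=0$. Applying $\theta$ to \eqref{eq:chain} gives (ii) and (iii).
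\end{proof}

For $\mu\geq1$, we now consider the system with $\mu$ inputs
\begin{equation}\label{eq:stair}
\begin{aligned}
y^{1,+}&=u^1,\\
y^{l,+}&=u^l_{[1-l]}+h(\pi_l),\quad l=2,\ldots,\mu,
\end{aligned}
\end{equation}
where $y=(y^1,\ldots,y^\mu)$, the function $h$ from \eqref{eq:h} has $2\mu$ variables, and
\[
\pi_l=(y,\ y^{1,+},\ldots,y^{l-1,+},\ u^l_{[1-l]},\ldots,u^\mu_{[1-l]}).
\]
This is \eqref{eq:class} with $N_l=l-1$ and $T=0$. It has $\mu(\mu+1)/2$ states.

\begin{thm}\label{thm:exact}
For all $n\geq m\geq1$, the largest forward depth of a regular forward-flat system \eqref{eq:sys} with $n$ states and $m$ inputs is the number $\rho(n,m)$ from \eqref{eq:rho}. It is attained by a system whose right-hand side is entire.
\end{thm}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, take \eqref{eq:stair} with $\mu=\rho(n,m)+1$. It is forward-flat and regular by Lemma~\ref{lem:class} with $\alpha=1$. Add $m-\mu$ decoupled scalar systems $x^+=u$, which gives $m+\mu(\mu-1)/2\leq n$ states. Then store enough backward-shifts of $y^1$ to reach $n$ states. Both additions preserve forward-flatness and regularity: the new inputs are replaced in the first step of the procedure, and the oldest stored shift of $y^1$ takes its place in the flat output.

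Consider any linearizing sequence, with $r$ prolongations. For $2\leq l\leq\mu$, differentiating \eqref{eq:stair} gives
\begin{equation}\label{eq:omegas}
\begin{aligned}
\omega_l&=\dd y^{l,+}-\sum_{k<l}\partial_{\mu+k}h\;\dd y^{k,+}\\
&=\dd u^l_{[1-l]}+\sum_{k=1}^\mu\partial_kh\;\dd y^k+\sum_{k=l}^\mu\partial_{\mu+k}h\;\dd u^k_{[1-l]},
\end{aligned}
\end{equation}
where the derivatives of $h$ are evaluated at $\pi_l$. We claim that for each $l$ there is an $i\in\{1,\ldots,r\}$ with
\begin{equation}\label{eq:serves}
\ord_i\pi_l\leq\ord_i\omega_l .
\end{equation}

Fix $l$ and apply Lemma~\ref{lem:der} with $\pi=\pi_l$. Put $t_i=\ord_i\pi_l-1$ and $L_i=\cP_i^{t_i}$ for $0\leq i\leq r$. Finitely many elements of $\cA_i^{t_i}$ are always power series in a common tuple \eqref{eq:gen}. This tuple has independent differentials, and it is incomplete by the choice of $t_i$. By property (ii), there is therefore a well-defined $\cK$-linear map
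\[
\lambda_i:L_i\to\cK,\qquad\lambda_i(\dd g)=\vartheta g\quad\text{for }g\in\cA_i^{t_i}.
\]
By Lemma~\ref{lem:cap}, $\lambda_{i-1}$ and $\lambda_i$ agree on $L_{i-1}\cap L_i$. By property (i), $\lambda_r=0$. Hence $\lambda_0$ vanishes on $L_0\cap\cdots\cap L_r$.

The components of $\pi_l$ are functions of $(x,u)$ and include $u^1$, so $t_0=0$. The second line of \eqref{eq:omegas} involves only differentials of states, so $\omega_l\in L_0$. Next, let $c$ be maximal with $\dd y\subset\cF^c$. Then $y^+$ is a power series in variables $z_{[\tau]}$ with $\tau>c$. These form an incomplete tuple, because $\pi_l$ contains $y$. Thus $\vartheta y^+=0$ by (i) and (ii). Applying $\vartheta$ to the $l$th equation of \eqref{eq:stair} and using (iii), we get
\[
0=1+\lambda_0(\omega_l).
\]
Hence $\omega_l\notin L_i$ for some $i\geq1$, which is \eqref{eq:serves}.

It remains to show that two indices $l<k$ cannot share the same $i$. Let $t=\ord_i\pi_l$. The space $\cP_i^t$ contains $\dd\pi_l$ and its backward-shifts. By \eqref{eq:stair} and induction on $j\geq l$, it contains all $\dd\pi_j$ and $\dd y^{j,+}$. Thus $\cP_i^{t-1}$ contains $\dd y$, as well as $\dd u^j_{[1-k]}$ for $k\leq j\leq\mu$. The second line of \eqref{eq:omegas} now gives $\ord_i\omega_k<\ord_i\pi_l$. The first line gives $\ord_i\omega_l\leq\ord_i\pi_k$. If \eqref{eq:serves} held for both $l$ and $k$, then
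\[
\ord_i\pi_l\leq\ord_i\omega_l\leq\ord_i\pi_k\leq\ord_i\omega_k<\ord_i\pi_l,
\]
which is impossible. Consequently, $r\geq\mu-1=\rho(n,m)$.
\end{proof}

\begin{rem}
The proof uses only the algebraic independence of the $c_\beta$. It therefore applies with probability one if they are drawn independently and uniformly from $(0,1)$. We do not know whether polynomial systems attain $\rho(n,m)$ for all $n$ and $m$. Theorem~\ref{thm:exact} also makes no statement about equilibria at which the system is not regular.
\end{rem}

\subsection{Backward-Flat and General Flat Systems}
Passing to the associated systems in Theorem~\ref{thm:exact} gives the following result. It shows that the nested prelongations in \cite[Thm.~2]{SKS} cannot be avoided either.

\begin{cor}
For all $n\geq m\geq1$, the largest backward depth of a regular backward-flat system \eqref{eq:sys} with $n$ states and $m$ inputs is $\rho(n,m)$.
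\end{cor}

For two-input systems with a flat output $\varphi(x,u)$, one prolongation and one prelongation suffice \cite[Prop.~14]{SKS-two}. With more inputs, both obstructions can occur in the same system.

\begin{cor}
For every $m\geq2$, there is an analytic system with $m$ inputs, $m^2$ states and a flat output $\varphi(x)$ such that every linearizing sequence contains at least $m-1$ prolongations and at least $m-1$ prelongations. Some linearizing sequence attains both numbers.
\end{cor}
\begin{proof}
Take \eqref{eq:stair} with $\mu=m$. Add $\zeta^1=y^1$ and, for $l=2,\ldots,m$, the states $\zeta^l_{[0,l-2]}$ and the mirrored equations
\[
y^l=\zeta^l_{[l-1]}+h(y^+,y^1,\ldots,y^{l-1},\zeta^l_{[l-1]},\ldots,\zeta^m_{[l-1]}).
\]
Solving them for $\zeta^l_{[l-1]}$ in the order $l=m,\ldots,2$ shows that the new system arises from \eqref{eq:stair} by prelongations. Hence $y$ is a flat output, and $\nu_+\geq m-1$ by the proof of Theorem~\ref{thm:exact}. The substitution $y(k)\mapsto y(1-k)$, $u(k)\leftrightarrow\zeta(-k)$ exchanges the two sets of equations. So the system is its own associated system, and $\nu_-=\nu_+$.

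The sequence of Proposition~\ref{prop:upper} turns the part \eqref{eq:stair} into shift chains of $y$ with $m-1$ prolongations. The associated system of the result is \eqref{eq:stair} with some stored backward-shifts of $y$. The same sequence linearizes it, which corresponds to $m-1$ prelongations.
\end{proof}

\section{Example}\label{sec:four}
By Proposition~\ref{prop:upper}, a regular forward-flat system with $n\leq5$ becomes static feedback linearizable after one static input transformation and one prolongation. The following polynomial system shows that this fails for $n=6$.

\begin{exmp}
Consider the three-input system
\begin{equation}\label{eq:ex}
\begin{aligned}
y^{1,+}&=u^1\\
y^{2,+}&=u^2_{[-1]}+y^{1,+}u^3_{[-1]}\\
y^{3,+}&=u^3_{[-2]}+y^1y^{1,+}+y^2y^{2,+}
\end{aligned}
\end{equation}
with the state $x=(y^1,y^2,y^3,u^2_{[-1]},u^3_{[-2]},u^3_{[-1]})$. By Lemma~\ref{lem:class}, it is regular and forward-flat with the flat output $y$. Two prolongations suffice. First attach a chain of length two to $u^1$. Then introduce $\bar u^2=u^2+u^1_{[1]}u^3$ and attach a chain of length one to it. The nine functions $y_{[0,2]}$ are Brunovsky coordinates for the result.

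Suppose that a linearizing sequence has one prolongation and no prelongation. Its operations preserve the span of $\dd x,\dd u,\dd u_{[1]},\ldots$, so $\cF^t=\spn\{\dd y_{[\tau]}:\tau\geq t\}$. Consider
\begin{align*}
\omega_3&=\dd y^{3,+}-y^1\dd y^{1,+}-y^2\dd y^{2,+}\\
&=\dd u^3_{[-2]}+y^{1,+}\dd y^1+y^{2,+}\dd y^2,
\end{align*}
and let $t=\ord_1\omega_3$. The integrable space $\cP_1^t\cap\cF^1$ contains $\omega_3$, and $\dd\omega_3=\dd y^{1,+}\wedge\dd y^1+\dd y^{2,+}\wedge\dd y^2$. Since $\dd y^1,\dd y^2$ are independent modulo $\cF^1$, Lemma~\ref{lem:iso} gives $\dd y^{1,+},\dd y^{2,+}\in\cP_1^t$. Hence $\dd y^1,\dd y^2\in\cP_1^{t-1}$, and $\ord_1u^3_{[-2]}=t$.

The form
\[
\omega_2=\dd y^{2,+}-u^3_{[-1]}\dd y^{1,+}=\dd u^2_{[-1]}+u^1\dd u^3_{[-1]}
\]
therefore lies in $\cP_0^0\cap\cP_1^t$, which is integrable by Lemma~\ref{lem:cap}. We have $\dd\omega_2=\dd u^1\wedge\dd u^3_{[-1]}$, and $\cP_0^0$ contains $\dd u^3_{[-1]}$ but not $\dd u^1$. By Lemma~\ref{lem:iso}, $\ord_1u^3_{[-1]}\leq t$, which contradicts $\ord_1u^3_{[-2]}=t$.

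Thus no prolongation of statically transformed inputs renders \eqref{eq:ex} static feedback linearizable.
\end{exmp}

\end{document}
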